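# How Many Layers Keep Linear Attention Bayes Optimal at Every Context Length?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider in-context learning (ICL) of linear regression with a Gaussian prior and bounded signal-to-noise ratio. One linear attention layer is within a constant factor of the Bayes risk at its pretraining context length, but it can be far from optimal at other lengths. We ask how deep a model must be for one set of weights to work at all lengths up to $N$. We give matching upper and lower bounds on the worst-case ratio to the Bayes risk, as an explicit function of the depth, the range of lengths and the covariance spectrum. For power-law spectra, a constant ratio takes $\Theta(N^{1/3})$ layers when each layer is a gradient step with a matrix stepsize. It takes $\frac13\log_3N+O(1)$ layers for linear transformers with arbitrary width and heads. The exponent $1/3$ has the same origin as in the quantum collision problem. No length-dependent normalization of attention gives bounded depth: the best one needs $\Theta(\log\log N)$ layers. In contrast, one ReLU layer between two attention layers suffices.

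## 1 Introduction

A pretrained transformer answers prompts with few or many demonstrations using the same weights. Linear regression is a standard testbed for this ability (Garg et al., 2022). Its theory rests on the fact that linear attention layers can run gradient descent (GD) on the context (von Oswald et al., 2023; Ahn et al., 2023).

Wu et al. (2024) show that one such layer is statistically sufficient at a fixed context length $N$. Its pretrained matrix stepsize fits the directions that $N$ examples can resolve and suppresses the others, so it matches optimally tuned ridge regression up to a constant factor. They also find that this is tied to $N$. For covariance eigenvalues $i^{-a}$, the same layer loses a factor $(N/M)^{1/a}$ on a context of length $M\ll N$.

One could hope to remove the loss by pretraining on mixed lengths, by adding a few layers, or by changing the normalization of attention. We show that none of these is enough, and we determine what is.

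**Our contributions.** We first prove **a sharp depth bound for the multi-layer version of the model of Wu et al.** (Theorem 4.1). In high dimension, and for every spectrum, the best $L$-layer model on the lengths $[n,N]$ is as good, up to constants, as the best single layer on the lengths
$$[\,L^2(n+L),\ N\,].$$
For power-law spectra, optimality on all of $[n,N]$ therefore takes $\Theta(\min\{\sqrt{N/n},\,N^{1/3}\})$ layers.

We then prove **the corresponding bound for general linear transformers**, in every dimension, with $3^L$ in place of $L$ (Theorem 5.1). The lower bound allows arbitrary width, heads and nonlinear token embeddings.

Finally, we treat **two changes to the architecture**. An arbitrary length-dependent normalization lowers the required depth to $\Theta(\log\log N)$ and no further (Theorem 5.2). A ReLU layer between attention layers lowers it to two attention layers (Proposition 5.3).

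## 2 Related Work

**Changing the context length.** Wu et al. (2024) and Letey et al. (2025) compute the risk of one layer pretrained at one length and tested at another. He et al. (2025) show that softmax attention transfers across lengths better than linear attention with a frozen normalization. Arda et al. (2026) prove a cumulative regret lower bound for one unnormalized linear layer in fixed dimension, which normalization or extra depth can escape. Our lower bounds apply to all weights at every depth, and an obstruction remains under every normalization.

**Depth of linear attention.** Gatmiry et al. (2024) use polynomial approximation to show that worst-case regression instances of condition number $c$ need about $\sqrt c$ restricted layers or $\log c$ general layers. Degree counting is also used by Zhou et al. (2025). Bordelon et al. (2025) derive depth scaling laws and find that, for a fixed covariance, depth is unnecessary on long contexts. In our problem the distribution is fixed and known, and one layer suffices at each length separately. Depth is needed only because the length varies.

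**Polynomials in $1/M$.** A polynomial of degree $D$ that is bounded at the reciprocals of the positive integers can have slope of order $D^3$ near zero, and no more. Zhandry (2012) used this bound for small-range distributions, which are closely tied to the collision bound of Aaronson and Shi (2004). Chen et al. (2024) prove an optimal interpolation inequality of this kind. They show its sharpness with a Chebyshev polynomial multiplied by $\prod_j(1-jt)$. Our Lemmas A.3 and B.1 are variants of these known facts. What is new here is their connection to ICL and the resulting sharp risk bounds.

## 3 Preliminaries

**Linear regression with a Gaussian prior.** We use the data model of Wu et al. (2024), rescaled so that the prior and noise variances equal one.

**Assumption 1.** Let $d\in\mathbb N\cup\{\infty\}$ and $H=\operatorname{diag}(\lambda_1,\lambda_2,\dots)\succ0$, with $\operatorname{tr}H\le\kappa$ for some $\kappa\ge1$. Draw $\beta\sim\mathcal N(0,I_d)$. Given $\beta$, the query $(x,y)$ and the context examples $(x^{(j)},y^{(j)})_{j=1}^M$ are independent copies of
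$$x\sim\mathcal N(0,H),\qquad y\sim\mathcal N(\beta^\top x,1).$$
We collect the context in $X\in\mathbb R^{M\times d}$ and $Y\in\mathbb R^M$.

The trace bound is the signal-to-noise condition of Wu et al. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\kappa$, and on $a$ when $\lambda_i=i^{-a}$. Weights may depend on $H$ but not on $M$. If $d=\infty$, weight matrices have finitely many nonzero entries.

**The restricted model.** Stacking $L$ restricted attention layers gives $L$ steps of GD with arbitrary matrix stepsizes (Ahn et al., 2023):
$$w_0=0,\qquad w_\ell=w_{\ell-1}+\frac1M\Gamma_\ell X^\top(Y-Xw_{\ell-1}),\qquad f=\langle w_L,x\rangle .\tag{1}$$
The case $L=1$ is the model of Wu et al.

**General linear transformers.** The tokens are $z_0=(x,0,1,0)$ and $z_j=(x^{(j)},y^{(j)},0,1)$. Their last two entries are the *query flag* and the *context flag*. Let $h_i^0=\phi(z_i)$, where $\phi$ is any finite-dimensional embedding whose values have finite moments of all orders. The layers are
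$$h_i^\ell=h_i^{\ell-1}+s(M)\sum_{b}\sum_{j=0}^M V_{\ell b}\,h_j^{\ell-1}\,\big\langle h_j^{\ell-1},W_{\ell b}\,h_i^{\ell-1}\big\rangle ,\tag{2}$$
where $b$ ranges over finitely many heads. The prediction $f$ is a linear function of $h_0^L$. Unless stated otherwise, $s(M)=1/M$. All our constructions use a linear $\phi$.

**ICL risk.** The excess risk at length $M$ is $R_M(f):=\mathbb E(f-\beta^\top x)^2$. For real $M>0$, put
$$B(M):=\sum_i\frac{\lambda_i}{1+M\lambda_i}.$$
The function $B(M)$ decreases and $MB(M)$ increases. The next fact is essentially in Wu et al. (2024, Section 5), and it also follows from Lemmas A.1 and B.2.

**Proposition 3.1 (Bayes risk).** *Every predictor has $R_M\ge B(M)$. For each $M$, some one-layer model (1) has $R_M\lesssim B(M)$.*

Given integers $1\le n\le N$, we therefore measure a model by
$$\rho(f):=\max_{n\le M\le N}\frac{R_M(f)}{B(M)}\ \ge1 .$$
As in Wu et al., Bayes optimality is meant up to a constant factor, that is, $\rho(f)\lesssim1$.

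## 4 The Depth Complexity of the Restricted Model

**The cost of a range of lengths.** For $1\le m\le N$, define
$$G(m,N):=\frac{B(\tau)}{B(N)},\qquad\text{where}\quad \tau:=\frac{mB(m)}{B(N)}\in[m,N].\tag{3}$$
For $m>N$, set $G(m,N):=1$. Multiplying $m$ by $c\ge1$ multiplies $\tau$ by a factor in $[1,c]$, so
$$G(cm,N)\le G(m,N)\le c\,G(cm,N).\tag{4}$$

The following is our main result. Its lower bound is proved in Appendix A and its upper bound in Appendix B.

**Theorem 4.1 (Restricted model).** *Let $L\ge1$. Every $L$-layer model (1) satisfies*
$$\rho(f)\gtrsim G\big(L^2(n+L),\,N\big).$$
*There is a finite $d_\star(L,N,\kappa)$ such that, if $d\ge d_\star$ (in particular if $d=\infty$), some $L$-layer model (1) satisfies*
$$\rho(f)\lesssim G\big(L^2(n+L),\,N\big).$$

Taking $L=1$ shows that $G(m,N)$ is the best ratio of a single layer on $[m,N]$. So $L$ layers remove the cost of the lengths below $L^2(n+L)$, and gain only a constant factor beyond that. The lower bound holds for all weights. It therefore holds for any number of pretraining tasks and any distribution of pretraining lengths.

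We evaluate the bound on the three spectra considered by Wu et al. The calculation is in Appendix D.

**Corollary 4.2 (Examples).** *Let $d=\infty$ and $m:=L^2(n+L)\le N$. Let $\rho_L$ be the infimum of $\rho(f)$ over $L$-layer models (1).*

1. ***Uniform spectrum.*** *If $\lambda_i=1/k$ for $i\le k$ and $\sum_{i>k}\lambda_i\le1/N$, then*
$$\rho_L\asymp\max\{1,\ \min\{N/k,\ k/m\}\}.$$
2. ***Polynomial spectrum.*** *If $\lambda_i=i^{-a}$ with $a>1$, then*
$$\rho_L\asymp(N/m)^{(a-1)/a^2}.$$
3. ***Exponential spectrum.*** *If $\lambda_i=2^{-i}$, then*
$$\rho_L\asymp\log(2N)/\log(2m).$$

For the polynomial spectrum and any sufficiently large constant $C$, the least depth with $\rho_L\le C$ is thus
$$\Theta\big(\min\{\sqrt{N/n},\ N^{1/3}\}\big).$$
The square root is the familiar Chebyshev rate. The cube root appears because context lengths are integers.

## 5 General Linear Transformers

A general linear transformer can compute $1/M$ exactly in its first layer, by attending to the query flag. Even so, it obeys the same law. The proof is in Appendices A and C.

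**Theorem 5.1 (General model).** *For every $d$, $H$ and $L\ge1$, the infimum of $\rho(f)$ over $L$-layer linear transformers satisfies*
$$\inf_f\rho(f)\asymp G\big(9^L(n+3^L),\,N\big).$$

For $\lambda_i=i^{-a}$, $d=\infty$ and $n=1$, this ratio is of order $\max\{1,N/27^L\}^{(a-1)/a^2}$. A sufficiently large constant ratio is then first reached at depth $\frac13\log_3N+O(1)$.

Also, $G(m,N)=\tau B(\tau)/(mB(m))$ tends to $d/(mB(m))$ as $N\to\infty$. So when $d=\infty$, no fixed linear transformer is Bayes optimal at all lengths, whatever the spectrum.

**Other normalizations.** We next allow the function $s$ in (2) to be chosen freely, with knowledge of $H$ and $N$.

**Theorem 5.2 (Arbitrary normalization).** *Let $d=\infty$, $\lambda_i=i^{-a}$ with $a>1$, $n=1$ and $N\ge2$. Put $\eta:=\min\{1/a,\,1-1/a\}$.*

1. *For every function $s$, every $L$-layer linear transformer has $\rho(f)\gtrsim N^{\eta/9^L}$.*
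2. *For $s(M)=(1+\lfloor\log_2M\rfloor)/M$ and $L\ge2+\log_3\log_2N$, some $L$-layer linear transformer has $\rho(f)\lesssim1$.*

*Hence the best normalization needs $\Theta(\log\log N)$ layers.*

**A nonlinearity between layers.** The lower bounds above allow any tokenwise nonlinearity before the first attention layer. Placing one after it changes the answer.

**Proposition 5.3 (One ReLU layer).** *Let $s(M)=1/M$ and $n=1$. For every $H$, two layers (2), separated by a residual tokenwise ReLU layer with $O(\log N)$ units, can achieve $\rho(f)\lesssim1$.*

Both results are proved in Appendix C.

## 6 Technique Overview

**Key idea 1: the learning curve is a polynomial.** Expanding the squared error gives sums over tuples of context examples. The mean of a summand depends only on which indices collide. So $R_M$ is a polynomial in $1/M$, of degree at most $2L$ for model (1). If it is small at all short integer lengths, it lies below a controlled affine function of $1/M$ once $M\gtrsim L^2(n+L)$. The Bayes curve is concave in $1/M$, and $G$ measures how far it rises above such a function.

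This argument uses only exchangeability and the shape of the Bayes curve. It applies equally to any task distribution whose Bayes excess risk is of order $M^{-\alpha}$ with $0<\alpha<1$.

**Key idea 2: gradient steps as gates.** For the upper bound, we switch on coordinate $i$ when $M$ passes $1/\lambda_i$. A switch at length $T$ can be made from a real-rooted polynomial in $1/M$ of degree $O(T^{1/3})$.

Model (1) has no direct access to $M$, since duplicating all examples leaves its output unchanged. However, many weak coordinates have a nearly scalar Gram matrix, as in benign overfitting (Tsigler and Bartlett, 2023). A GD step on them multiplies the residual by almost exactly $1-c/M$ and barely changes the prediction. One layer thus implements one root of the polynomial.

**Key idea 3: a rank bound.** For arbitrary $s$, the risk need not be a polynomial in $1/M$. We instead track how strongly the prediction responds to each coordinate of $\beta$. These response vectors lie in a space whose dimension depends only on the depth. Near-optimality forces them to be linearly independent at well-separated lengths.

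## 7 Conclusion

One linear attention layer is Bayes optimal at any single context length, while a range of lengths can require growing depth. We determined this tradeoff up to constant factors for restricted and general linear attention. Our results concern what the models can represent. We do not show that pretraining finds our constructions, and we do not treat causal masks or layer normalization. We also do not know whether $d_\star$ in Theorem 4.1 can be taken polynomial in $N$.

## A Lower Bounds

### A.1 Risk and Response

Define the *response* of a square-integrable predictor at length $M$ by
$$g_i(M):=\mathbb E[f\beta_ix_i]/\lambda_i .$$
The first lemma is a form of the van Trees argument (Gill and Levit, 1995).

**Lemma A.1.** *For every such predictor,*
$$R_M(f)\ge\sum_i\Big(\lambda_i\big(1-g_i(M)\big)^2+\frac{g_i(M)^2}{M}\Big)\ge B(M).$$

*Proof.* Let $S:=X^\top(Y-X\beta)$. The variables $\beta_ix_i/\sqrt{\lambda_i}$ and $S_ix_i/(\lambda_i\sqrt M)$, over all $i$, are orthonormal.

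Given $X,Y,x$ and the other coordinates of $\beta$, the variable $\beta_i$ is Gaussian, and its log-density has derivative $S_i-\beta_i$. Hence $\mathbb E[S_i-\beta_i\mid X,Y,x]=0$, and so $\mathbb E[fS_ix_i]=\lambda_ig_i$.

The coefficients of $f-\beta^\top x$ on the two families are therefore $\sqrt{\lambda_i}(g_i-1)$ and $g_i/\sqrt M$. Bessel's inequality gives the first bound. Minimizing over each $g_i$ gives the second. ∎

**Lemma A.2 (Polynomial structure).** *Let $D=L$ and $s=1/M$ for model (1). Let $D=(3^L-1)/2$ and $s=s(M)$ for model (2). There are numbers $c_{jk}$ and sequences $v_{jk}$ such that, for all $M\ge1$,*
$$R_M(f)=\sum_{0\le j\le k\le2D}c_{jk}\,s^kM^j,\qquad g(M)=\sum_{0\le j\le k\le D}v_{jk}\,s^kM^j .$$

*Proof.* A layer (2) multiplies three states and adds one summation index and one factor $s$. By induction,
$$h_i^\ell=\sum_{k=0}^{D_\ell}s^k\sum_{i_1,\dots,i_k=0}^M\Phi_{\ell,k}(z_i,z_{i_1},\dots,z_{i_k}),\qquad D_0=0,\quad D_\ell=3D_{\ell-1}+1,$$
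where $\Phi_{\ell,k}$ is a polynomial in the embedded tokens that does not depend on $M$. The output of (1) has the same form with $k\le L$.

Expand $(f-\beta^\top x)^2$ and $f\beta_ix_i$. All summands are integrable by Hölder's inequality. By exchangeability, the mean of a summand depends only on which indices are equal and which are zero. A pattern with $j\le k$ distinct nonzero indices occurs $M(M-1)\cdots(M-j+1)$ times. This count is a polynomial of degree $j$ in $M$, and it is also correct when $M<j$. ∎

### A.2 Extrapolation from Integer Lengths

**Lemma A.3.** *Let $Q$ have degree at most $\Delta\ge1$, and put $m:=(n+\Delta)(\Delta^2+1)$. If $|Q(1/M)|\le1$ for all integers $M\in[n,m]$, then $|Q|\le12$ on $[0,1/m]$.*

*Proof.* Put $a_j:=j^2+1$. Set $M_\Delta:=n$ and $M_j:=\lceil a_{j+1}M_{j+1}/a_j\rceil$ for $0\le j<\Delta$. Then
$$a_{j+1}M_{j+1}\le a_jM_j\le a_{j+1}M_{j+1}+a_j .$$
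It follows that $n=M_\Delta<\dots<M_0\le m$, and that $|1-M_i/M_j|\ge|1-a_j/a_i|$ for all $i,j$.

For $t\in[0,1/m]$, the $j$-th Lagrange weight for the nodes $1/M_i$ has absolute value
$$\prod_{i\ne j}\frac{|t-1/M_i|}{|1/M_j-1/M_i|}\le\prod_{i\ne j}\frac1{|1-M_i/M_j|}\le\prod_{i\ne j}\frac{i^2+1}{|i^2-j^2|}.$$
Let $P:=\prod_{i\ge1}(1+i^{-2})=\sinh(\pi)/\pi$. For $j=0$, the last product is at most $P$. For $j\ge1$, it is at most $2P/(j^2+1)$, because
$$\prod_{1\le i\le\Delta,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(\Delta!)^2}{(\Delta-j)!\,(\Delta+j)!}\le2 .$$
So the absolute weights sum to at most $P\sum_{j\in\mathbb Z}(j^2+1)^{-1}=\cosh\pi<12$. ∎

### A.3 Proof of the Lower Bounds in Theorems 4.1 and 5.1

Let $\rho:=\rho(f)$ and $m:=(n+2D)(4D^2+1)$. We show that $\rho\ge G(m,N)/50$. If $N\le2m$, then $G(m,N)\le2$ and there is nothing to prove. So assume $N>2m$.

By Lemma A.2, $R_M(f)=\mathcal R(1/M)$ for a polynomial $\mathcal R$ of degree at most $2D$. Define the polynomial
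$$Q(t):=\frac{\mathcal R(t)-\mathcal R(1/N)}{t-1/N}.$$
For an integer $M\in[n,m]$, both $\mathcal R(1/M)$ and $\mathcal R(1/N)$ lie in $[0,\rho B(M)]$, and $1/M-1/N\ge1/(2M)$. Hence
$$|Q(1/M)|\le2\rho MB(M)\le2\rho\,mB(m).$$
For every integer $M\in[m,N]$, Lemmas A.1 and A.3 now give
$$B(M)\le\mathcal R(1/M)\le\rho B(N)+24\rho\,\frac{mB(m)}M .$$
Take $M=\lceil\tau\rceil$, with $\tau$ from (3). The left side is at least $B(\tau)/2$, and the right side is at most $25\rho B(N)$. This proves the claim.

Finally, $m\le10L^2(n+L)$ for model (1), and $m\le9^L(n+3^L)$ for model (2). Apply (4). ∎

## B Upper Bound for the Restricted Model

### B.1 Gates

**Lemma B.1.** *Let $k\ge1$ and $T:=k^2(n+k)$. There is a polynomial $q(t)=\prod_{l=1}^{5k}(1-c_lt)$, with all $c_l>0$, whose value $q=q(1/M)$ at every integer $M\ge n$ satisfies*
$$0\le q\le\min\{1,M/T\}^2,\qquad 1-q\le9T/M.\tag{5}$$

*Proof.* Define $U$ by
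$$U(\sin^2\varphi)=\frac{\sin((2k+1)\varphi)}{(2k+1)\sin\varphi}.$$
This is a polynomial of degree $k$, with $k$ positive roots and $U(0)=1$. On $(0,1]$ it satisfies $U(u)^2\le\min\{1,1/(k^2u)\}$. Markov's inequality for polynomials gives $|1-U(u)|\le2k^2u$ there. Put
$$q(t):=U\big((n+k)t\big)^4\prod_{r=n}^{n+k-1}(1-rt).$$

If $n\le M<n+k$, then $q=0$ and $M\le T$, so (5) holds. Otherwise $u=(n+k)/M\le1$, and $U(u)^4$ and all the factors $1-r/M$ lie in $[0,1]$. This gives the first bound. Moreover,
$$1-q\le8k^2u+k(n+k)/M\le9T/M. \qquad ∎$$

### B.2 Two Gated Estimators

We whiten the problem by setting $Z:=XH^{-1/2}$ and $\theta:=H^{1/2}\beta$. A predictor $\langle w,x\rangle$, with $w$ a function of the context, has risk $\mathbb E\|\hat\theta-\theta\|^2$, where $\hat\theta:=H^{1/2}w$.

**Blocks.** Put $T_j:=4^j(n+2^j)$, so that $4\le T_{j+1}/T_j\le8$. Fix $J\ge0$ and $\tau\ge T_J$. Call coordinate $i$ *active* if $\lambda_i\ge1/\tau$. Partition the active coordinates as follows:

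- For $j<J$, block $I_j$ contains the $i$ with $\lambda_i\ge2\kappa/T_{j+1}$ that lie in no earlier block.
- Block $I_J$ contains the remaining active coordinates.

Write $d_j:=|I_j|$ and $b_j:=\sum_{i\in I_j}\lambda_i$. Let $Z_j$ and $\theta_j$ be the corresponding parts of $Z$ and $\theta$. For $1\le j\le J$,
$$\sum_{h<j}d_h\le T_j/2,\qquad\lambda_i<2\kappa/T_j\quad\text{for }i\in I_j .\tag{6}$$

**Estimators.** Fix $M\ge n$. Let $q_0=1$, and for $1\le j\le J$ let $q_j$ be a number satisfying (5) with $T=T_j$. Put $A_h:=I-Z_hZ_h^\top/M$. Both estimators vanish on inactive coordinates and set
$$\hat\theta_j:=\frac1MZ_j^\top P_jY .$$
The *parallel* estimator uses $P_j=q_jI$. The *sequential* estimator uses $P_j=q_0\cdots q_j\,A_{j-1}\cdots A_0$. In both cases $P_0=I$.

**Lemma B.2.** *Both estimators satisfy*
$$R_M\lesssim B(M)+B(\tau)+\frac{\tau B(\tau)}{\max\{M,T_J\}} .\tag{7}$$
*For a suitable $\tau\le\max\{N,T_J\}$, this is $\lesssim G(T_J,N)B(M)$ for all $M\in[n,N]$.*

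*Proof.* Let $\omega_j:=\min\{1,M/T_j\}$ and $u_j:=Y-Z_j\theta_j$.

**Step 1: moments of $P_j$.** We claim that
$$\mathbb E\|P_j\|_F^2\lesssim M\omega_j,\qquad \mathbb E\|P_ju_j\|^2\lesssim M\omega_j,\qquad \mathbb E\|I-P_j\|_F^2\lesssim\min\{M,T_j\}.\tag{8}$$
Note that $\mathbb E\|u_j\|^2\le(1+\kappa)M$. For $j=0$, the claim follows from $\omega_0\ge1/2$. For the parallel estimator, it follows from (5).

Now take the sequential estimator and $j\ge1$. The matrices $A_h$ are independent and symmetric, and
$$\mathbb EA_h=\Big(1-\frac{d_h}M\Big)I,\qquad \mathbb EA_h^2=\alpha_hI,\qquad\alpha_h:=1-\frac{d_h}M+\frac{d_h(d_h+1)}{M^2}.$$
For $h<J$, using (6) in the last step,
$$\tfrac14(1+d_h/M)^2\le\alpha_h\le\max\{1,(d_h+1)/M\}^2\le\omega_{h+1}^{-2}.$$
Each gate therefore cancels the possible growth from the preceding block:
$$\mathbb E\|P_j\|_F^2=M\prod_{h=1}^jq_h^2\alpha_{h-1}\le M\prod_{h=1}^j\omega_h^2\le M\omega_j .$$

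For the second bound, let $\zeta_i$ be the $i$-th column of $Z$. Averaging over $\theta$ and the noise gives
$$\mathbb E\|P_ju_j\|^2=\mathbb E\|P_j\|_F^2+\sum_{i\notin I_j}\lambda_i\,\mathbb E\|P_j\zeta_i\|^2 .$$
If $i$ lies in none of $I_0,\dots,I_{j-1}$, then $\mathbb E\|P_j\zeta_i\|^2=\mathbb E\|P_j\|_F^2$. If $i\in I_h$ with $h<j$, condition on $\Pi:=A_{h-1}\cdots A_0$. The Gaussian bound $\mathbb E\|Z_h\|_{\rm op}^8\lesssim(M+d_h)^4$ gives
$$\mathbb E\|A_h\Pi\zeta_i\|^2\le\big(\mathbb E\|A_h\|_{\rm op}^4\big)^{1/2}\big(\mathbb E\|\Pi\zeta_i\|^4\big)^{1/2}\lesssim\alpha_h\|\Pi\|_F^2 .$$
Each later factor $A_l$ multiplies this expectation by exactly $\alpha_l$. So $\mathbb E\|P_j\zeta_i\|^2\lesssim\mathbb E\|P_j\|_F^2$ for all $i$, which proves the second bound.

For the third bound, $\mathbb E\|P_j\|_F^2\le M$ gives $\mathbb E\|I-P_j\|_F^2\le4M$. If $M\ge T_j$, then (5) and (6) also give
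$$\mathbb E\|I-P_j\|_F^2\le2M\Big(1-\prod_{h=1}^jq_h\Big(1-\frac{d_{h-1}}M\Big)\Big)\le18\sum_{h=1}^jT_h+T_j\le25T_j .$$

**Step 2: the error of one block.** The Gaussian matrix $Z_j$ is independent of $(P_j,u_j,\theta_j)$. Conditionally on these:

- $Z_j^\top P_jZ_j\theta_j$ has mean $\operatorname{tr}(P_j)\theta_j$ and total variance $\big(d_j\|P_j\|_F^2+\operatorname{tr}(P_j^2)\big)\|\theta_j\|^2$.
- $Z_j^\top P_ju_j$ has mean zero and total variance $d_j\|P_ju_j\|^2$.

The two are uncorrelated, since one is even and the other is odd in $Z_j$. Also, $\theta_j$ is independent of $P_j$, and $(\operatorname{tr}(I-P_j))^2\le M\|I-P_j\|_F^2$. Hence
$$\mathbb E\|\hat\theta_j-\theta_j\|^2\le\frac{b_j}M\mathbb E\|I-P_j\|_F^2+\frac{2d_jb_j}{M^2}\mathbb E\|P_j\|_F^2+\frac{d_j}{M^2}\mathbb E\|P_ju_j\|^2 .$$
By (8) and $b_j\le\kappa$,
$$\mathbb E\|\hat\theta_j-\theta_j\|^2\lesssim\mathbf 1\{j\ge1\}\,b_j\min\Big\{1,\frac{T_j}M\Big\}+\frac{d_j}{\max\{M,T_j\}} .\tag{9}$$

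**Step 3: summing over blocks.** By (6), the first term of (9) is $\lesssim\sum_{i\in I_j}\min\{\lambda_i,1/M\}$. For $j<J$, the second term obeys the same bound, because $1/T_j\le8/T_{j+1}\le4\lambda_i$ on $I_j$. These contributions sum to $\lesssim B(M)$.

There are at most $2\tau B(\tau)$ active coordinates, which bounds $d_J$. The inactive coordinates contribute $\sum_{\lambda_i<1/\tau}\lambda_i\le2B(\tau)$. This proves (7).

If $T_J\ge N$, take $\tau=T_J$. Then (7) is $\lesssim B(M)$ for $M\le N$. Otherwise take $\tau$ from (3) with $m=T_J$, and write $G=G(m,N)$. For $M\le N$,
$$B(\tau)=GB(N)\le GB(M),\qquad\frac{\tau B(\tau)}{\max\{M,m\}}=G\,\frac{mB(m)}{\max\{M,m\}}\le GB(M). \qquad ∎$$

The case $J=0$, $n=1$ of (7) concerns the one-layer model with stepsize
$$\Gamma^{(\tau)}:=\sum_{i:\,\lambda_i\ge1/\tau}\lambda_i^{-1}e_ie_i^\top .$$
It shows that this model has
$$R_M\lesssim B(M)\qquad\text{whenever }\max\{2,M\}\le\tau\le2M.\tag{10}$$

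### B.3 Proof of the Upper Bound in Theorem 4.1

Let $J\ge0$ be the largest integer with $11\cdot2^J-10\le L$. Then $L/22\le2^J\le L$, so $T_J\asymp L^2(n+L)$. Take $\tau$ from Lemma B.2. Let $q_0(\cdot)=1$, and for $j\ge1$ let $q_j(\cdot)$ be the polynomial of Lemma B.1 with $k=2^j$.

By (4), it suffices to approximate the sequential estimator. If no coordinate is active, that estimator is zero and we set every $\Gamma_\ell=0$. Otherwise $B(N)\ge1/(\tau+N)$.

**The layers.** Choose a set $E$ of $p$ inactive coordinates, and put $\Sigma:=Z_EZ_E^\top/p$. Write $r=Y-Xw$ for the current residual. Let $H_E^{-1}$ denote the inverse of $H$ on $E$, extended by zero, and likewise for $I_j$. We use two kinds of layer:

- The stepsize $H_{I_j}^{-1}$ adds $Z_j^\top r/M$ to $\hat\theta_j$ and replaces $r$ by $A_jr$.
- The stepsize $(c/p)H_E^{-1}$ adds $cZ_E^\top r/(pM)$ to $\hat\theta_E$ and replaces $r$ by $(I-c\Sigma/M)r$.

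For $j=0,\dots,J$, apply one layer of the second kind for each factor $1-ct$ of $q_j$, and then the layer for block $I_j$. This uses $J+1+10(2^J-1)\le L$ layers. Set any remaining stepsizes to zero. The output on block $j$ is
$$\frac1MZ_j^\top\,q_j(\Sigma/M)A_{j-1}\cdots q_1(\Sigma/M)A_0\,Y ,$$
which equals the sequential estimator when $\Sigma$ is replaced by $I$.

**The approximation error.** In this paragraph, constants may depend on $(L,N,\kappa)$ but not on $p$ or $H$. There are at most $\kappa\tau$ active coordinates, and $M\le N$. So each fixed moment of $\|Z_j\|$, $\|Y\|$, $\|\Sigma\|$ and $\sqrt p\,\|\Sigma-I\|$ is $O(1)$.

Replace the copies of $\Sigma$ by $I$ one at a time. By Hölder's inequality, the block outputs differ from the sequential estimator by $O(1/p)$ in mean square. Each increment of $\hat\theta_E$ has squared norm $c^2r^\top\Sigma r/(pM^2)$, whose mean is also $O(1/p)$.

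The risk of the model is therefore at most twice the sequential risk plus $O(1/p)$. Choose $p$ so that the last term is at most $1/(\tau+N)\le B(M)$. This needs only $d\ge p+\kappa\tau$, and that quantity is bounded in terms of $(L,N,\kappa)$. ∎

## C Proofs for General Linear Transformers

### C.1 Computing Polynomial Gates

**Lemma C.1.** *Let $L\ge2$, and let $\xi$ denote either $s(M)$ or $Ms(M)$. Take finitely many matrices $\Gamma_j$ and polynomials $p_j$ of degree at most $(3^{L-1}+1)/2$. Then one $L$-layer linear transformer outputs, at every length $M$,*
$$\sum_jp_j(\xi)F_j,\qquad\text{where }F_j:=s(M)\,x^\top\Gamma_jX^\top Y .$$

*Proof.* The embedding copies the required input coordinates and appends zero coordinates, which we call registers. For linear functionals $\mathsf a,\mathsf b,\mathsf c$ of the state, one head can add
$$s\sum_{l=0}^M\mathsf a(h_l)\,\mathsf b(h_l)\,\mathsf c(h_i)\tag{11}$$
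to a register of each token $i$.

Let $\chi_i$ be the query flag if $\xi=s$, and the context flag if $\xi=Ms$. In both cases $s\sum_l\chi_l^2=\xi$. Suppose the registers hold $\xi^k\chi_i$ for $0\le k\le D$. Then (11) produces $\xi^{k_1+k_2+k_3+1}\chi_i$ for any $k_1,k_2,k_3\le D$, so one layer extends the range to $3D+1$. After $L-1$ layers, all powers up to $(3^{L-1}-1)/2$ are available.

The first layer also writes each $F_j$ into a register of token $0$, using the label as the value. Write $p_j(\xi)=p_j(0)+\xi\tilde p_j(\xi)$. In the last layer, apply (11) with $\mathsf a=\tilde p_j(\xi)\chi$, $\mathsf b=\chi$, and $\mathsf c$ reading the register of $F_j$. Token $0$ receives $\xi\tilde p_j(\xi)F_j$. The readout adds $p_j(0)F_j$ and sums over $j$. ∎

### C.2 Proof of the Upper Bound in Theorem 5.1

Let $J$ be the largest positive integer with $5\cdot2^J\le(3^{L-1}+1)/2$, or $J=0$ if there is none. Then $2^J\ge3^L/60$, so $T_J\gtrsim9^L(n+3^L)$.

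If $J=0$, one layer computes the parallel estimator. Otherwise Lemma C.1 computes it exactly, with $\xi=1/M$, $\Gamma_j=H_{I_j}^{-1}$, and $p_j$ the gates $q_j(\cdot)$ of Section B.3. Lemma B.2 and (4) finish the proof. ∎

### C.3 Proof of Theorem 5.2

**Lower bound.** Let $D=(3^L-1)/2$ and $K:=1+(D+1)(D+2)/2$, so that $2K\le9^L$. Let $r:=\lfloor N^{1/9^L}\rfloor$. It suffices to show $\rho:=\rho(f)\gtrsim r^\eta$, and we may assume $r\ge2$.

For $1\le j,k\le K$, put
$$M_j:=r^{2j}\le N,\qquad\mu_k:=r^{2k-1},\qquad E_k:=\{i:\ \mu_k^{1/a}\le i\le2\mu_k^{1/a}\}.$$
Let $C_{jk}$ be the average of $g_i(M_j)$ over $i\in E_k$. By Lemma A.2, the vectors $g(M)$ lie in a space of dimension at most $K-1$. So the $K\times K$ matrix $C$ is singular.

We have $|E_k|\gtrsim\mu_k^{1/a}$, and $\lambda_i\gtrsim1/\mu_k$ on $E_k$. Also $R_{M_j}\lesssim\rho M_j^{1/a-1}$, by Appendix D. Lemma A.1 and Jensen's inequality give
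$$(1-C_{jk})^2\lesssim\rho\,(\mu_k/M_j)^{1-1/a},\qquad C_{jk}^2\lesssim\rho\,(M_j/\mu_k)^{1/a}.$$
Let $C^\circ_{jk}:=\mathbf 1\{k\le j\}$. Using the first bound for $k\le j$ and the second for $k>j$,
$$|C_{jk}-C^\circ_{jk}|\lesssim\sqrt\rho\;r^{-\eta|2(j-k)+1|/2}.$$
In the maximum absolute row sum norm, this gives $\|C-C^\circ\|\lesssim\sqrt\rho\,r^{-\eta/2}$.

The inverse of $C^\circ$ is a difference matrix of norm at most $2$. Since $C$ is singular, $\|C-C^\circ\|\ge1/2$. Hence $\rho\gtrsim r^\eta$.

**Upper bound.** Here $\xi=Ms(M)$ takes values in $\{1,\dots,1+\lfloor\log_2N\rfloor\}$. For each $j$ in this set, let $p_j$ be the interpolating polynomial with $p_j(\xi)=\mathbf 1\{\xi=j\}/j$ on the set. Its degree is at most $\log_2N\le(3^{L-1}+1)/2$.

Apply Lemma C.1 with $\Gamma_j=\Gamma^{(2^j)}$. The output is $x^\top\Gamma^{(\tau)}X^\top Y/M$ with $\tau=2^\xi\in(M,2M]$. By (10), its risk is $\lesssim B(M)$. ∎

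### C.4 Proof of Proposition 5.3

Let $J\ge0$ be the least integer with $T_J\ge N$, and take the blocks of Section B.2 with $\tau=T_J$. The numbers $q_j=(1-T_j/M)_+$, for $1\le j\le J$, satisfy (5).

Let $\chi$ be the context flag. The first attention layer computes the $F_j$ for $\Gamma_j=H_{I_j}^{-1}$. It also computes $\chi_i/M$, by taking $\mathsf a$ and $\mathsf b$ to be the query flag and $\mathsf c=\chi$ in (11). Next, $J$ ReLU units compute
$$(\chi_i-T_j\chi_i/M)_+=q_j\chi_i .$$
The second attention layer uses $\mathsf a=q_j\chi$, $\mathsf b=\chi$ and $\mathsf c=F_j$ to write $q_jF_j$ on token $0$. The readout $F_0+\sum_{j\ge1}q_jF_j$ is the parallel estimator, and Lemma B.2 gives $\rho(f)\lesssim1$. ∎

## D Proof of Corollary 4.2

We use $B(M)\asymp\sum_i\min\{\lambda_i,1/M\}$ for $1\le M\le N$ and substitute into (3).

**Uniform spectrum.** Here $B(M)\asymp\min\{1,k/M\}$. If $k\le m$ or $k\ge N$, then $G\asymp1$. Otherwise $\tau\asymp mN/k$, and $G\asymp\min\{N/k,\,k/m\}$.

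**Polynomial spectrum.** Splitting the sum at $i=M^{1/a}$ gives $B(M)\asymp M^{1/a-1}$. So $\tau\asymp m^{1/a}N^{1-1/a}$, and
$$G\asymp(N/\tau)^{1-1/a}\asymp(N/m)^{(a-1)/a^2}.$$

**Exponential spectrum.** Splitting the sum at $i=\log_2M$ gives $B(M)\asymp\log(2M)/M$. So $\tau\asymp N\log(2m)/\log(2N)$, and $\log(2\tau)\asymp\log(2N)$. Therefore $G\asymp N/\tau\asymp\log(2N)/\log(2m)$.

Theorem 4.1 now gives all three claims. ∎
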